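# BELIEF PROPAGATION ON POSETS AND THE BETHE–KIKUCHI FREE ENERGY: A PROOF BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** McEliece and Yildirim, extending work of Yedidia, Freeman, and Weiss, showed that the beliefs at the fixed points of *belief propagation on a partially ordered set (PBP)* are the stationary points of the Bethe–Kikuchi free energy. We give a short proof, built on one orthogonal projection and a one-line induction. The logarithms of the messages are fitted to the beliefs by least squares. If the fit is imperfect, the residual yields a direction in which the free energy has nonzero slope. The proof applies to every finite poset, even if some overcounting numbers vanish, and it gives the value of the free energy at a fixed point. Messages are assumed positive and are taken up to constant factors, and stationary points are interior ones.

**1. Introduction.** Yedidia, Freeman, and Weiss [5, 6] discovered that the fixed points of generalized belief propagation solve a variational problem from statistical physics. McEliece and Yildirim [1, Theorem 3] stated and proved this for posets: the beliefs at the fixed points of PBP are the stationary points of the Bethe–Kikuchi (BK) free energy. Here messages are positive and taken up to scale, and stationary points are interior. This paper gives a simpler proof of their theorem.

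The difficulty is to produce messages from a stationary point. Earlier proofs introduce Lagrange multipliers and then arrange for them to become messages. In [1] the constraints are first exchanged for "weak" ones. Justifying the exchange takes an induction that solves a linear system at each element, and assumes that the poset is connected and that no overcounting number is zero. Peltre [2] allowed zero overcounting numbers, for families of sets closed under intersection, by means of the interaction decomposition and a homology computation.

The simplest earlier argument that we know is that of Sergeant-Perthuis [4, Section 2.2], which covers arbitrary finite posets and more general cost functions. It has four steps:

1. Establish Möbius inversion for families of tables.
2. Rewrite the derivative of the free energy through this inversion.
3. Obtain Lagrange multipliers by dualizing the constraints.
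4. Undo the inversion, and recognize the messages by Peltre's "Gauss formula."

We instead take the messages that best reproduce the given beliefs, in the sense of least squares, and examine the error. The projection replaces step 3. It delivers the messages themselves, so there is nothing to translate in step 4. Steps 1 and 2 shrink to a one-line induction, and the Möbius function never appears.

What we claim is this simplification; neither the theorem nor its extension to zero overcounting numbers is new. Our proof rests on the same two basic facts as that of [4], linear duality and the triangularity of a partial order, but applies them to the transposed system, where less has to be constructed. The closest antecedent of our one lemma is in Peltre's proof of [3, Theorem 3]. There the same upward sum is applied to weighted beliefs on an intersection-closed family, for a different variational problem, and the conclusion is drawn from a homological lemma. The cancellation behind the easy half of the theorem is standard [1, (7.4)]. None of these results is assumed below.

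Section 2 fixes the notation. Sections 3 and 4 recall the algorithm and the free energy. The proof occupies Section 5, which ends with the formal statement, Theorem 1. Section 6 sums up.

(The two appendices are not needed for Theorem 1. Appendix A determines what happens if messages are not taken up to scale. Appendix B recovers the weak-constraint theorem of [1] from our lemma.)

**2. Labelled posets and tables.** *This section collects the notation, most of which follows [1].*

Let $A$ be a finite alphabet and $\mathcal R$ a collection of subsets of $\{1,\dots,n\}$. Each $R\in\mathcal R$ has a *local kernel* $a_R:A^R\to[0,\infty)$, and the product of all the kernels is not identically zero.

Let $P$ be a finite poset. Each $\rho\in P$ carries a label $L(\rho)\subseteq\{1,\dots,n\}$ and a collection $\mathcal R(\rho)\subseteq\mathcal R$ of subsets of $L(\rho)$. We require $L(\sigma)\subseteq L(\rho)$ and $\mathcal R(\sigma)\subseteq\mathcal R(\rho)$ whenever $\sigma\le\rho$. Every *junction poset* in the sense of [1] is of this kind, and we shall not need the other junction axioms. For $\sigma\le\rho$ put

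$$a_\rho=\prod_{R\in\mathcal R(\rho)}a_R,\qquad a_{\rho\setminus\sigma}=\prod_{R\in\mathcal R(\rho)\setminus\mathcal R(\sigma)}a_R .$$

The symbol $x_\rho$ always ranges over the configurations in $A^{L(\rho)}$ with $a_\rho(x_\rho)>0$. For positive kernels, these are all the configurations. Since $a_\rho=a_\sigma a_{\rho\setminus\sigma}$, each $x_\rho$ restricts to an $x_\sigma$ when $\sigma\le\rho$.

The *overcounting numbers* are defined from the top of $P$ downward by

$$\phi(\sigma)=1-\sum_{\rho>\sigma}\phi(\rho),\qquad\text{that is,}\qquad\sum_{\rho\ge\sigma}\phi(\rho)=1. \tag{2.1}$$

An *edge* is a pair $e=(\rho,\sigma)$ in which $\rho$ covers $\sigma$. We write $\operatorname{init}e=\rho$ and $\operatorname{fin}e=\sigma$, and abbreviate $x_{\operatorname{fin}e}$ to $x_e$. Put

$$P(e)=\{\rho:\rho\ge\operatorname{fin}e\}\setminus\{\rho:\rho\ge\operatorname{init}e\},\qquad E(\rho)=\{e:\rho\in P(e)\}. \tag{2.2}$$

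The second set in the definition of $P(e)$ is contained in the first, so (2.1) gives

$$\sum_{\rho\in P(e)}\phi(\rho)=1-1=0. \tag{2.3}$$

A *family* $y$ assigns to each $\rho$ a real table $y_\rho(x_\rho)$. We write $s(y_\rho)$ for the sum of the entries of this table. For $\sigma\le\rho$, the *marginal* $y_\rho(x_\sigma)$ is the sum of $y_\rho(x_\rho)$ over the $x_\rho$ that restrict to $x_\sigma$. The family is *consistent* if

$$y_\rho(x_\sigma)=y_\sigma(x_\sigma) \tag{2.4}$$

for every edge $(\rho,\sigma)$ and every $x_\sigma$. Marginalizing in stages along a chain of edges then gives (2.4) for all $\rho\ge\sigma$. Finally, $\phi y$ denotes the family with tables $\phi(\rho)y_\rho$, and

$$\langle u,v\rangle=\sum_{\rho\in P}\sum_{x_\rho}u_\rho(x_\rho)v_\rho(x_\rho).$$

**3. The PBP algorithm and its fixed points.** *We recall the update rule, and the familiar fact that its fixed points are the messages with consistent beliefs.*

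Each edge carries a positive *message* $m_e(x_e)$. The messages determine the *beliefs* and the *local free energies*

$$b_\rho(x_\rho)=\frac1{Z_\rho}\,a_\rho(x_\rho)\prod_{e\in E(\rho)}m_e(x_e),\qquad F_\rho=-\ln Z_\rho, \tag{3.1}$$

where $Z_\rho$ is chosen to make $s(b_\rho)=1$. On the edge $e=(\rho,\sigma)$, PBP replaces $m_e$ by

$$m'_e(x_\sigma)=\frac{\sum_{x_\rho}a_{\rho\setminus\sigma}(x_\rho)\prod_{f\in E(\rho)\setminus E(\sigma)}m_f(x_f)}{\prod_{f\in E(\sigma)\setminus(E(\rho)\cup\{e\})}m_f(x_f)},$$

the sum being over the $x_\rho$ that restrict to $x_\sigma$. Note that $e\in E(\sigma)\setminus E(\rho)$. Multiplying the numerator and the denominator by $a_\sigma\prod_{f\in E(\rho)\cap E(\sigma)}m_f$, which depends only on $x_\sigma$, we find

$$\frac{m'_e(x_\sigma)}{m_e(x_\sigma)}=\frac{Z_\rho\,b_\rho(x_\sigma)}{Z_\sigma\,b_\sigma(x_\sigma)}. \tag{3.2}$$

The messages form a *fixed point* if each $m'_e$ is a constant multiple of $m_e$. Constant factors are likewise discarded in [1, footnote 7], and Appendix A shows that the theorem fails otherwise. Since $b_\rho$ and $b_\sigma$ both sum to one, (3.2) shows that *the messages form a fixed point if and only if their beliefs are consistent.*

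**4. The BK free energy and its stationary points.** *Here the free energy and its derivative are written as inner products.*

Let $K$ be the set of consistent families $b$ with positive entries and with $s(b_\rho)=1$ for all $\rho$. With the local energies $E_\rho=-\ln a_\rho$, the *BK variational free energy* of $b\in K$ is

$$\widetilde F_P(b)=\sum_{\rho\in P}\phi(\rho)\sum_{x_\rho}b_\rho(x_\rho)\bigl(E_\rho(x_\rho)+\ln b_\rho(x_\rho)\bigr).$$

A *legal direction* is a consistent family $y$ with $s(y_\rho)=0$ for all $\rho$. These are exactly the directions in which one can move within $K$. The point $b\in K$ is *stationary* if the derivative of $\widetilde F_P$ at $b$ vanishes in every legal direction.

Put $h_\rho=E_\rho+\ln b_\rho$. Then for every legal $y$,

$$\widetilde F_P(b)=\langle\phi b,h\rangle,\qquad \frac{d}{dt}\widetilde F_P(b+ty)\Big|_{t=0}=\langle\phi y,h\rangle. \tag{4.1}$$

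Differentiating the logarithm contributes the further term $\sum_\rho\phi(\rho)s(y_\rho)$, which is zero.

**5. Proof of the correspondence by least squares.** *We show that a point of $K$ comes from a fixed point exactly when it is stationary. The only preparation is the following lemma.*

LEMMA 1. *Suppose that the family $w$ satisfies*

$$\sum_{\rho\in P(e)}w_\rho(x_e)=0\qquad\text{for all }e\text{ and }x_e. \tag{5.1}$$

*Then the family $y_\sigma(x_\sigma)=\sum_{\rho\ge\sigma}w_\rho(x_\sigma)$ is consistent, and $w=\phi y$.*

*Proof.* By (2.2), the sum in (5.1) is $y_{\operatorname{fin}e}(x_e)-y_{\operatorname{init}e}(x_e)$, so $y$ is consistent. If $w_\rho=\phi(\rho)y_\rho$ for all $\rho>\sigma$, then

$$w_\sigma(x_\sigma)=y_\sigma(x_\sigma)-\sum_{\rho>\sigma}\phi(\rho)y_\rho(x_\sigma)=\Bigl(1-\sum_{\rho>\sigma}\phi(\rho)\Bigr)y_\sigma(x_\sigma)=\phi(\sigma)y_\sigma(x_\sigma),$$

so $w=\phi y$ by downward induction. ∎

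The beliefs of any fixed point lie in $K$. So fix $b\in K$, and let $h$ be as in Section 4. Let $G$ be the vector space of families of the form

$$g_\rho(x_\rho)=c_\rho+\sum_{e\in E(\rho)}\lambda_e(x_e), \tag{5.2}$$

with arbitrary real numbers $c_\rho$ and $\lambda_e(x_e)$. Take logarithms in (3.1), with $\lambda_e=\ln m_e$. This shows that $b$ is the belief set of some messages if and only if $h\in G$, and that then $c_\rho=F_\rho$. Such messages form a fixed point, because $b$ is consistent. It remains to show that $h\in G$ if and only if $b$ is stationary.

For any family $v$, collecting the terms of (5.2) gives

$$\langle v,g\rangle=\sum_\rho c_\rho\,s(v_\rho)+\sum_{e}\sum_{x_e}\lambda_e(x_e)\sum_{\rho\in P(e)}v_\rho(x_e). \tag{5.3}$$

*Suppose that $h\in G$.* In (5.3) take $g=h$ and $v=\phi y$, with $y$ consistent. The innermost sum is $y_{\operatorname{fin}e}(x_e)\sum_{\rho\in P(e)}\phi(\rho)$, which vanishes by (2.3). Hence

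$$\langle\phi y,h\rangle=\sum_\rho\phi(\rho)F_\rho\,s(y_\rho).$$

By (4.1), taking $y$ legal shows that $b$ is stationary, and taking $y=b$ gives $\widetilde F_P(b)=\sum_\rho\phi(\rho)F_\rho$.

*Suppose that $b$ is stationary.* Let $g$ be the orthogonal projection of $h$ onto $G$, and let $w=h-g$ be the residual. As $w$ is orthogonal to $G$, the coefficients of all the $c_\rho$ and $\lambda_e(x_e)$ in (5.3) vanish for $v=w$. That is, every $s(w_\rho)$ is zero and (5.1) holds. The family $y$ of Lemma 1 is therefore a legal direction with $\phi y=w$, and

$$0=\frac{d}{dt}\widetilde F_P(b+ty)\Big|_{t=0}=\langle\phi y,h\rangle=\langle w,g+w\rangle=\langle w,w\rangle. \tag{5.4}$$

Thus $w=0$, and $h\in G$.

The two halves together prove the theorem of McEliece and Yildirim.

THEOREM 1. *Let $P$ be a finite poset with labels and kernels as in Section 2, for example a junction poset. A family $b$ is the belief set of a fixed point of PBP (with positive messages, taken up to constant factors) if and only if it is a stationary point of $\widetilde F_P$ in $K$. For every such fixed point,*

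$$\widetilde F_P(b)=\sum_{\rho\in P}\phi(\rho)F_\rho .$$

The one-to-one correspondence of [1, Theorem 3] is thus the identity map on beliefs. Different messages may have the same beliefs.

**6. Summary and conclusions.** For positive messages taken up to scale, the correspondence between PBP fixed points and interior stationary points follows from one projection and Lemma 1. The proof never divides by an overcounting number and never uses connectivity. It also says something about a point $b\in K$ that is not stationary: by the computation in (5.4), the direction $-y$ decreases $\widetilde F_P$ at the rate $\langle w,w\rangle$, the squared error of the best fit by messages.

Two questions are left aside here.

- Can this descent direction, which requires a global least-squares fit, be approximated well by local computations?
- What is the right form of the argument for boundary points, where a belief vanishes although its kernel does not?

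## APPENDIX

**A. Fixed points without rescaling.** *Read literally, footnote 9 of [1] asks that $m'_e=m_e$ for every edge. We call such a fixed point* strict, *and determine which stationary points come from one.*

Different components of the Hasse diagram do not interact, so we may suppose that $P$ is connected. By (3.2), a fixed point is then strict if and only if all the $F_\rho$ are equal. Put $\chi=\sum_\rho\phi(\rho)$.

THEOREM 2. *Let $P$ be connected, and let $b\in K$ be stationary. Then $b$ is the belief set of a strict fixed point with positive messages if and only if $\chi\ne0$ or $\widetilde F_P(b)=0$.*

*Proof.* The condition says that $\widetilde F_P(b)=c\chi$ for some real $c$. It is necessary by Theorem 1, with $c$ the common value of the $F_\rho$.

Conversely, given such a $c$, let $h'$ be $h$ with $c$ subtracted from every entry. By (4.1), $\langle\phi y,h'\rangle=0$ when $y=b$ and when $y$ is legal. Since $P$ is connected, all the tables of a consistent family $y$ have the same sum $t$, and $y-tb$ is legal. Hence $\langle\phi y,h'\rangle=0$ for every consistent $y$.

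Now project $h'$ onto the space of families (5.2) with all $c_\rho=0$. The residual $w$ satisfies (5.1), so $w=\phi y$ with $y$ consistent, and $\langle w,w\rangle=\langle\phi y,h'\rangle=0$. Thus $h$ has the form (5.2) with every $c_\rho=c$, and the messages $\exp\lambda_e$ form a strict fixed point. ∎

The exception does occur. Take $A=\{0,1\}$, and order the sets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$, $\{1\}$, $\{2\}$, $\{3\}$ by inclusion, with a kernel identically equal to $1$ on each pair. This is a junction poset with $\chi=0$. Constant messages give the uniform beliefs, which are consistent and hence stationary. Their free energy is $-3\ln4+3\ln2\neq0$, so they come from no strict fixed point.

**B. The weak edge constraints.** *The proof in [1] turns on Theorem 2 of that paper. We did not need it, but it follows at once from Lemma 1, without the assumption that $P$ is connected. The deduction is the one Peltre makes for intersection-closed families in the proof of [3, Theorem 3].*

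THEOREM 3. *Suppose that $\phi(\rho)\ne0$ for all $\rho\in P$, and that the family $b$ satisfies $\sum_{\rho\in P(e)}\phi(\rho)b_\rho(x_e)=0$ for all $e$ and $x_e$. Then $b$ is consistent.*

*Proof.* Lemma 1, applied to $w=\phi b$, gives a consistent $y$ with $\phi y=\phi b$. Hence $b=y$. ∎
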